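# A Linear-Algebraic Detectability Test for Discounted Optimal Control of Polynomial Systems with Nondegenerate Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which nonlinear problems satisfy the stochastic detectability and cost-controllability assumptions under which discounted optimal control is semi-globally practically recurrent. We consider polynomial dynamics with additive control and nondegenerate additive Gaussian noise. The stage cost is a non-negative polynomial in the state plus a positive definite quadratic in the input. A finite linear-algebraic test implies detectability at every positive noise intensity, even if the noise-free problem is undetectable. The test is also necessary for fully actuated systems, for stabilizable affine systems, and for all stabilizable systems at large noise intensity. Cost-controllability follows from stabilizability alone, understood as a Lyapunov inequality for one policy.

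## 1. Introduction

An optimal controller can be expected to stabilize a plant only if the cost reveals large states. For deterministic nonlinear systems, Grimm et al. (2005) and Postoyan et al. (2017) express this by a detectability inequality, which they pair with a bound on the value function called cost-controllability. Moldenhauer et al. (2025) introduced stochastic versions of both assumptions and derived semi-global practical recurrence of the discounted optimal closed loop.

These assumptions are hard to check. One asks for an unknown storage function. The other asks for two-sided bounds on the unknown value function, uniformly in the discount factor. Moldenhauer et al. (2025) verify them for the linear quadratic problem. There, both are inherited from the noise-free problem, and the noise only adds constants.

This paper asks whether **noise can create these properties, and whether one can tell when it does**. For polynomial problems with nondegenerate additive Gaussian noise, we prove the following.

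- The directions hidden from the cost form a computable *linear* subspace, however curved the zero set of the cost may be. Detectability holds at every positive noise intensity if the dynamics along this subspace are a cascade of stable linear systems (Theorem 1).
- Cost-controllability, including its lower bound, holds as soon as one policy satisfies a Lyapunov inequality (Theorem 2).
- The cascade condition is necessary for fully actuated systems. Given such a policy, it is also necessary for affine systems, and for all systems at large noise intensity (Theorem 3). An example shows that some restriction of this kind is needed.

Hautus-type detectability tests are known for linear systems with multiplicative noise and linear outputs (Zhang and Chen, 2004; Damm, 2007). We know of no such test for nonlinear dynamics or non-quadratic costs. The journal article of Moldenhauer et al. (2026) on recurrence under optimal control was not available to us, so our comparisons refer to the 2025 paper.

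The mechanism behind Theorem 1 has a precedent in spectral theory. Simon (1983) showed that the potential $x_1^2x_2^2$ confines a quantum particle although it vanishes on an unbounded set. The underlying algebraic fact is due to Hörmander (1955): if a polynomial has no direction of translation invariance, then the sum of the moduli of all its derivatives is radially unbounded. Our hidden subspace is computed as in constrained linear lumping (Li and Rabitz, 1989; Ovchinnikov et al., 2021). There, an exact reduction is an obstruction to observability. We show that, under noise, detectability can fail only along this subspace. Other borrowed techniques are credited where they are used.

Section 2 fixes notation and Section 3 states the problem. Section 4 gives the test and the sufficiency results. Section 5 treats necessity, and Section 6 concludes. The theorems are proved in the appendix.

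## 2. Notation and basic definitions

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the open unit ball. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. A matrix is *Schur* if its spectral radius is less than one. Random variables are boldface, and $\mathbf v,\mathbf v_0,\mathbf v_1,\dots$ are independent standard Gaussian vectors in $\mathbb R^n$.

For a multi-index $\nu$, the monomial $\xi^\nu$ has degree $|\nu|$. The *lineality space* of a polynomial map $P:\mathbb R^n\to\mathbb R^p$ with Jacobian $P'$ is
$$\Lambda(P):=\{z\in\mathbb R^n \mid P'(\xi)z=0\ \ \forall\xi\in\mathbb R^n\}.$$

We use the inequality of Carbery and Wright (2001, Theorem 8). There is an absolute constant $C_{\rm CW}$ such that every nonzero real polynomial $Q$ of degree at most $D$ satisfies
$$\mathbb P\big[|Q(\mathbf v)|\le t\,(\mathbb E|Q(\mathbf v)|^2)^{1/2}\big]\le C_{\rm CW}\,D\,t^{1/D}\qquad\forall t>0.$$
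Integrating this bound gives
$$\mathbb E|Q(\mathbf v)|^{-\beta}\le C_0\,(\mathbb E|Q(\mathbf v)|^2)^{-\beta/2},\qquad \beta:=\frac1{2D}.\tag{1}$$
By passing to the component with the largest second moment, (1) extends to $\mathbb R^p$-valued $Q$, with $C_0$ depending only on $D$ and $p$.

## 3. Problem statement

### 3.1 Class of systems and costs

Consider
$$x^+=f(x,u,v):=F(x)+Bu+sLv,\qquad \ell(x,u):=q(x)+u^\top Ru,\tag{2}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and random input $\mathbf v_k$ at time $k$. The maps $F$ and $q\ge0$ are polynomials of degree at most $D$, where $D\ge1$. The matrix $L$ is invertible and $R$ is positive definite. The *noise intensity* $s$ is positive unless we explicitly allow $s=0$.

All properties below are invariant under linear changes of the state and input coordinates. We therefore take $L=I$ and $R=I$.

For $\gamma\in(0,1)$, let $V_\gamma(x)$ be the infimum of $\mathbb E\sum_{k\ge0}\gamma^k\ell(\mathbf x_k,h(\mathbf x_k))$ over measurable policies $h$, with $\mathbf x_0=x$.

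### 3.2 Cost-controllability and detectability

The next two properties are those of Moldenhauer et al. (2025, Section 4.1), with the state measured by $|x|$.

**Definition 1.** Problem (2) is *cost-controllable* if there are $\overline\alpha_V\in\mathcal K_\infty$, constants $c,e_1,e_2\ge0$ and numbers $c_\gamma\in[0,c]$ such that, for all $x$ and $\gamma\in(0,1)$,
$$-e_1\le V_\gamma(x)-\frac{c_\gamma}{1-\gamma}\le e_2+\overline\alpha_V(|x|).\tag{3}$$
It is *detectable* if there are a measurable $W\ge0$, functions $\alpha_W,\overline\alpha_W\in\mathcal K_\infty$ and $d>0$ such that, for all $x$ and $u$, we have $W(x)\le\overline\alpha_W(|x|)$ and
$$\mathbb E[W(f(x,u,\mathbf v))]-W(x)\le-\alpha_W(|x|)+\ell(x,u)+d.\tag{4}$$
◊

Fix a bounded measurable tolerance $\eta\ge0$. An input $u$ is *near-optimal* at $x$ if
$$\ell(x,u)+\gamma\,\mathbb E[V_\gamma(f(x,u,\mathbf v))]\le V_\gamma(x)+\eta(x).$$
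Let $\mathcal S^\eta_\gamma(x_0)$ be the set of solutions from $x_0$ whose inputs $\mathbf u_k$ are near-optimal at $\mathbf x_k$ and are measurable functions of $\mathbf v_0,\dots,\mathbf v_{k-1}$.

Suppose that both properties of Definition 1 hold and that each $V_\gamma$ is measurable. The main theorem of Moldenhauer et al. (2025, Section 4.2) then gives, with $\Delta^\star:=\alpha_W^{-1}(c+d+\sup\eta+1)$,
$$\begin{gathered}\forall\Delta_0,p>0\ \ \exists T\ \ \exists\gamma^\star\in(0,1)\ \ \forall\gamma\in(\gamma^\star,1)\ \ \forall x_0\in\Delta_0\mathbb B\ \ \forall\mathbf x\in\mathcal S^\eta_\gamma(x_0):\\ \mathbb P\big[\exists k\le T:\ |\mathbf x_k|\le\Delta^\star\big]>1-p.\end{gathered}\tag{5}$$
Their local boundedness hypothesis holds here by the proposition in their Section 4.1, because $\ell(x,u)\ge|u|^2$.

Our goal is to decide the properties of Definition 1 from the problem data.

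## 4. Sufficient conditions

### 4.1 The test and a stabilizability assumption

Write the Jacobian of $F$ as $J(\xi)=\sum_\nu J_\nu\xi^\nu$. A subspace $N$ is *invariant* if $J(\xi)N\subseteq N$ for all $\xi$, or equivalently $J_\nu N\subseteq N$ for all $\nu$.

**Definition 2.** The *hidden subspace* $\mathcal N$ is the largest invariant subspace contained in $\Lambda(q)$. The pair $(q,F)$ *passes the test* if, in some basis of $\mathcal N$, the restriction of $J(\xi)$ to $\mathcal N$ is block triangular, with diagonal blocks that are Schur and independent of $\xi$. This includes the case $\mathcal N=\{0\}$. ◊

For $F(x)=Ax$ and $q(x)=x^\top Qx$, this is detectability of $(Q^{1/2},A)$. In general, the test takes two steps.

1. Compute the decreasing sequence
$$N_0:=\Lambda(q),\qquad N_{j+1}:=\{z\in N_0\mid J_\nu z\in N_j\ \ \forall\nu\}.\tag{6}$$
Here $N_0$ is the common kernel of the coefficients of $q'$. The sequence is constant after at most $n$ steps, so $\mathcal N=N_n$.
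2. Put $M_0:=\mathcal N$, and let $M_{i+1}$ be the smallest invariant subspace containing $J_\nu M_i$ for all $\nu\ne0$. The test is passed exactly when $M_n=\{0\}$ and $J(0)$ is Schur on $\mathcal N$.

To justify step 2, note that $J(\xi)$ acts as $J(0)$ on each $M_i/M_{i+1}$. Conversely, if the test is passed, then by induction $M_i$ lies in the $i$th member of the decreasing chain of subspaces that defines the triangular form.

Detectability will require nothing more. For cost-controllability we need one stabilizing policy.

**Assumption 1 (stabilizability).** There are a measurable policy $h$, a measurable $U\ge0$ bounded by a polynomial, and $b>0$ such that, for all $x$,
$$\mathbb E[U(f(x,h(x),\mathbf v))]-U(x)\le-\ell(x,h(x))-|x|+b.\tag{7}$$
◊

Assumption 1 holds for every $s$ and $q$ if some polynomial $h$ makes $F+Bh$ a Schur linear map. Indeed, one can take for $U$ a high power of a norm in which this map is a contraction. This covers all systems with $\operatorname{rank}B=n$. It also covers $F(x)=Ax+B\Phi(x)$ with $(A,B)$ stabilizable and $\Phi$ polynomial.

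### 4.2 Main results

**Theorem 1.** Let $(q,F)$ pass the test. Then (2) is detectable for every $B$ and every $s>0$. One can take $W$ continuous and $\alpha_W(t)=at^\theta$ with $a,\theta>0$. ◊

**Theorem 2.** Let $s>0$ and let Assumption 1 hold. Then (2) is cost-controllable, whether or not the test is passed. Moreover, $V_\gamma$ and $\mathbb E[V_\gamma(f(\cdot,\cdot,\mathbf v))]$ are locally Lipschitz, uniformly in $\gamma\in(0,1)$. ◊

The proofs are in Appendices A and B. Together with the result recalled in Section 3.2, they give the following.

**Corollary 1.** Let $s>0$, let Assumption 1 hold and let $(q,F)$ pass the test. Then the recurrence property (5) holds. ◊

For continuous $\eta$, the two theorems also supply the continuity hypotheses of the robustness results in Moldenhauer et al. (2025, Section 5).

**Example 1 (noise creates both properties).** Let
$$F(x)=(2x_1,\ x_2/2),\qquad B=(1,0)^\top,\qquad q(x)=(x_1x_2-1)^2.$$
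Suppose first that $s=0$. From $(1,1)$, the zero input has zero cost and gives $x_k=(2^k,2^{-k})$. The optimal solution thus diverges for every $\gamma$, and summing (4) along it shows that detectability fails. Also $V_\gamma(0)-V_\gamma(1,1)=1/(1-\gamma)$, so cost-controllability fails.

On the other hand, $\Lambda(q)=\{0\}$ and the plant is linear and stabilizable. Both properties, and (5), therefore hold for every $s>0$. ◊

**Example 2 (every nonconstant cost works).** Take the Hénon map $F(x)=(1-1.4x_1^2+x_2,\ 0.3x_1)$ with $B=(1,0)^\top$. The only lines invariant under $J_{(1,0)}$ are the two axes, and $J(0)$ exchanges them. Hence $\mathcal N=\{0\}$ for every nonconstant polynomial $q\ge0$. Cancelling the first component of $F$ leaves a nilpotent linear map, so Assumption 1 holds. Corollary 1 applies to all these costs. ◊

**Remark 1.** For $s=0$, deciding detectability is NP-hard. With $F(x)=x$ and a quartic form $q\ge0$, the noise-free problem is detectable exactly when $q$ has no nonzero root. For $q=\sum_i(x_i^2-x_1^2)^2+(\sum_ik_ix_i)^4$, such a root exists exactly when the integers $k_i$ can be split into two groups of equal sum.

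**Remark 2.** Invertibility of $L$ cannot be dropped from Theorem 1. The pair $q=x_1^2x_2^2$, $F(x)=2x$ passes the test. If noise enters only $x_2$, however, the uncontrolled solution from the origin diverges at zero cost.

## 5. Necessity of the test

**Theorem 3.** Let $(q,F)$ fail the test.

(i) There is $s_0\ge0$, independent of $B$, with the following property. If $s>s_0$ and Assumption 1 holds at intensity $s$, then (2) is not detectable. Moreover, for every $\gamma\in(0,1)$ there is then an optimal policy under which
$$\lim_{k\to\infty}\mathbb P[|\mathbf x_k|\le\Delta]=0\qquad\forall x_0\in\mathbb R^n,\ \forall\Delta>0.\tag{8}$$
If $F$ is affine, one can take $s_0=0$.

(ii) If $\operatorname{rank}B=n$, then (2) is not detectable for any $s\ge0$. ◊

The proof is in Appendix C. Combined with Theorem 1, it gives two equivalences.

- If Assumption 1 holds for all $s>0$, then the problem is detectable at all positive intensities if and only if it passes the test.
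- If $\operatorname{rank}B=n$, then the problem is detectable at any one positive intensity if and only if it passes the test. In this case noise can create detectability but cannot destroy it.

The next example shows that the threshold in (i) cannot be removed.

**Example 3 (large noise destroys detectability).** Let $F(x)=(0,\ x_1x_2)$, $B=(0,1)^\top$ and $q=x_1^2$. The hidden subspace is the $x_2$-axis, on which $J(\xi)$ acts as multiplication by $\xi_1$. The test fails, and Assumption 1 holds with $h=-x_1x_2$. So the problem is undetectable for large $s$. For $0\le s\le1/2$, the function $W=|x_2|(1+2|x_1|)$ satisfies
$$\mathbb E[W(f(x,u,\mathbf v))]-W(x)\le-|x_2|+2|u|+1\le-|x|+\ell(x,u)+3,$$
and the problem is detectable. ◊

## 6. Conclusion

For polynomial problems with nondegenerate additive Gaussian noise, the assumptions behind semi-global practical recurrence can be verified by linear algebra and one stabilizing policy. They can hold even when both fail without noise. The test is exact under full actuation and, for stabilizable systems, in the affine case or at large noise intensity. We have not characterized detectability for singular noise, or for underactuated nonlinear systems that fail the test at a fixed small intensity.

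## Appendix A. Proof of Theorem 1

In Appendices A and B, $C\ge1$ denotes a constant that may change from line to line. It may depend on the problem data, including $s$, but never on time, on the trajectory or on $\gamma$.

**Part 1: Preliminaries.** If $N$ is invariant and $z\in N$, then
$$F(x+z)-F(x)=\int_0^1J(x+tz)z\,dt\in N.\tag{A.1}$$
Let $N'\subset N$ be invariant subspaces. Let $w$ and $z$ be the coordinates of $x$ in orthonormal bases of $N^\perp$ and $N\cap N'^\perp$. By (A.1), they obey
$$w^+=F_w(w)+B_wu+sv^w,\qquad z^+=G(w,z)+B_zu+sv^z,\tag{A.2}$$
where $F_w$ and $G$ are polynomials of degree at most $D$. The matrix $\partial G/\partial z$ represents the map that $J$ induces on $N/N'$.

The next lemma says that, after one noisy step, a polynomial is unlikely to be small at a point far from its lineality space.

**Lemma 1.** Let $P$ be a polynomial map of degree at most $D$, and let $\Pi$ be the orthogonal projection onto $\Lambda(P)^\perp$. Put
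$$\zeta(x):=\frac{1+|\Pi x|}{(1+|P(x)|)^D},\qquad\kappa:=\frac1{4D^2}.$$
Then $\sup_{\mu\in\mathbb R^n}\mathbb E[\zeta(\mu+s\mathbf v)^\kappa]<\infty$. ◊

*Proof.* Give polynomial maps the norm $\|Q\|:=(\mathbb E|Q(s\mathbf v)|^2)^{1/2}$. Let $\mathcal E$ be the finite-dimensional space spanned by the derivatives $\partial^\nu P$, including $P$ itself. On $\mathcal E$, the directional derivative $\partial_\mu$ satisfies $\partial_\mu^{D+1}=0$. By Taylor's formula, $T_\mu:=\exp\partial_\mu$ is the translation $Q\mapsto Q(\mu+\cdot)$.

Since $T_\mu\partial^\nu P=\partial^\nu T_\mu P$, the operator norm of $T_\mu$ on $\mathcal E$ is at most $C\|T_\mu P\|$. By nilpotency,
$$\partial_\mu=\sum_{j=1}^D\frac{(-1)^{j+1}}j(T_\mu-I)^j.$$
The linear map $\mu\mapsto\partial_\mu P$ has kernel $\Lambda(P)$. Therefore
$$1+|\Pi\mu|\le1+C\|\partial_\mu P\|\le C(1+\|T_\mu P\|)^D.$$
With $Q:=(1,T_\mu P)$, it follows that
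$$\zeta(\mu+sv)\le C(1+s|v|)\big(\|Q\|/|Q(sv)|\big)^D.$$
As $2D\kappa=\beta$, the Cauchy–Schwarz inequality and (1) finish the proof. □

**Part 2: A pathwise bound modulo the hidden subspace.** This part does not use the test. Let $\Pi_j$ be the orthogonal projection onto $N_j^\perp$, and put $P_0:=q$ and $P_{j+1}:=(q,\Pi_jF)$. By (6), $\Lambda(P_j)=N_j$.

Let $\zeta_j$ be the function that Lemma 1 assigns to $P_j$, and define
$$g:=\sum_{j=0}^n\zeta_j^\kappa,\qquad\lambda(x,u,v):=1+\ell(x,u)+g(x)+|v|.$$
The function $g$ is continuous, and
$$\bar g:=\sup_\mu\mathbb E[g(\mu+s\mathbf v)]<\infty.\tag{A.3}$$

Consider any deterministic sequences with $x_{k+1}=f(x_k,u_k,v_k)$, and write $\lambda_k:=\lambda(x_k,u_k,v_k)$. The definitions give
$$|\Pi_jx_k|\le\lambda_k^{1/\kappa}(1+|P_j(x_k)|)^D,\qquad|P_0(x_k)|\le\lambda_k.$$
Since $F(x_k)=x_{k+1}-Bu_k-sv_k$, we also have
$$|P_{j+1}(x_k)|\le C\lambda_k+|\Pi_jx_{k+1}|.$$
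Induction on $j$ yields $|\Pi_jx_k|\le C(\lambda_k+\dots+\lambda_{k+j})^C$ for $j\le n$. In particular, $y_k:=\Pi_nx_k$ satisfies
$$|y_k|\le C(\lambda_k+\dots+\lambda_{k+n})^C.\tag{A.4}$$

We now remove the dependence on the future. By (A.1), $\Pi_nF(x_k)=\Pi_nF(y_k)$, so
$$|y_{k+1}|\le C(1+|y_k|)^D+C\lambda_k.$$
For $k\ge n$, apply (A.4) at time $k-n$ and then this inequality $n$ times. This gives $|y_k|\le C(\lambda_{k-n}+\dots+\lambda_k)^C$. For $k<n$, iterating from time zero gives $|y_k|\le C(|x_0|+\lambda_0+\dots+\lambda_k)^C$. Hence there is $\theta\in(0,1]$ such that
$$\sum_{k=0}^K|y_k|^\theta\le C\Big(|x_0|+\sum_{k=0}^K\lambda_k\Big)\qquad\forall K\ge0.\tag{A.5}$$

**Part 3: The hidden coordinates.** The test provides a decreasing chain of invariant subspaces from $\mathcal N$ to $\{0\}$. For consecutive members $N\supset N'$, (A.2) holds with $G(w,z)=Az+G(w,0)$ and $A$ Schur.

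Suppose that (A.5) holds with $w_k$ in place of $y_k$, and put $\theta':=\theta/D$. Variation of constants and subadditivity of $t\mapsto t^{\theta'}$ give
$$|z_k|^{\theta'}\le\|A^k\|^{\theta'}|z_0|^{\theta'}+C\sum_{j<k}\|A^{k-1-j}\|^{\theta'}\big(|w_j|^\theta+\lambda_j\big).$$
The series $\sum_k\|A^k\|^{\theta'}$ converges. Also $|z_0|^{\theta'}\le|x_0|+\lambda_0$ and $|w_k|^{\theta'}\le|w_k|^\theta+\lambda_k$. So (A.5) holds for $(w_k,z_k)$ with exponent $\theta'$.

After at most $n$ such steps we obtain $a,\theta>0$ such that every trajectory satisfies
$$a\sum_{k=0}^K|x_k|^\theta\le|x_0|+\sum_{k=0}^K\lambda_k\qquad\forall K\ge0.\tag{A.6}$$

**Part 4: The storage function.** We use the available storage of Willems (1972), treating both $u$ and $v$ as free inputs. Define
$$W_0(x):=\sup\sum_{k<K}\big(a|x_k|^\theta-\lambda_k\big),$$
where the supremum is over $K\ge0$ and all trajectories from $x$. By (A.6), $0\le W_0(x)\le|x|$. Splitting off the first step gives
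$$W_0(x)=\max\big\{0,\ a|x|^\theta-1-q(x)-g(x)+\Psi(F(x))\big\},\tag{A.7}$$
where
$$\Psi(\mu):=\sup_{u,v}\big[W_0(\mu+Bu+sv)-|u|^2-|v|\big]\ge0.$$
By (A.7), $\Psi(F(0))$ is finite. Shifting $v$ shows that $\Psi(\mu')\le\Psi(\mu)+|\mu-\mu'|/s$. Thus $\Psi$ is finite and Lipschitz, and $W_0$ is continuous. Equation (A.7) also implies
$$W_0(f(x,u,v))-W_0(x)\le-a|x|^\theta+\lambda(x,u,v).$$

Set $W:=\max\{0,W_0+g-g(0)\}$, so that $W\le W_0+g\le W+g(0)$. Take expectations in the last display and use (A.3). The term $g(x)$ cancels, leaving
$$\mathbb E[W(f(x,u,\mathbf v))]-W(x)\le-a|x|^\theta+\ell(x,u)+1+\mathbb E|\mathbf v|+\bar g+g(0).$$
This is (4). Since $W$ is continuous and $W(0)=0$, we may take $\overline\alpha_W(t):=t+\max_{|x|\le t}W(x)$. □

## Appendix B. Proof of Theorem 2

**Part 1: Setup.** Write $\boldsymbol\ell_k$ for the stage cost at time $k$ along the solution under consideration. Summing (7) along the solution from $x$ under $h$, without and with discounting, gives
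$$\mathbb E[U(\mathbf x_K)]+\sum_{k<K}\mathbb E[\boldsymbol\ell_k]\le U(x)+Kb,\qquad V_\gamma(x)\le U(x)+\frac b{1-\gamma}.\tag{B.1}$$

The stage cost is continuous, non-negative and inf-compact in $u$. The Gaussian transition kernel is strongly continuous, and $h$ has finite cost from every state. Under these conditions, Hernández-Lerma and Lasserre (1996, Theorem 4.2.3 and Lemma 4.2.8) show the following. The function $V_\gamma$ is the pointwise limit of value iteration started at zero. It is measurable and solves the Bellman equation, whose minimum is attained by a measurable selector $h_\gamma$. Every such selector is optimal, because $V_\gamma\ge0$.

By (A.1) and $\mathcal N\subseteq\Lambda(q)$, each value iterate is invariant under translation by $\mathcal N$. Hence $V_\gamma=V_\gamma\circ\Pi_n$, and $h_\gamma\circ\Pi_n$ is also a minimizing selector.

Put $H:=V_\gamma-\inf V_\gamma$ and $c_\gamma:=(1-\gamma)\inf V_\gamma$. Then $c_\gamma\le c:=U(0)+b$, and the Bellman equation reads
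$$H(x)+c_\gamma=\min_u\big(\ell(x,u)+\gamma\,\mathbb E[H(f(x,u,\mathbf v))]\big).\tag{B.2}$$
For (3), it suffices to prove $H\le U+C$. If $\gamma<1/2$, this follows from (B.1). In Parts 2 and 3, let $\gamma\ge1/2$.

**Part 2: $H$ is bounded on half of the unit ball.** Choose $x_0$ with $H(x_0)\le1$ and apply $h_\gamma$. We have no bound on $|x_0|$. However, (B.2) gives
$$\mathbb E[\boldsymbol\ell_k]+\tfrac12\mathbb E[H(\mathbf x_{k+1})]\le\mathbb E[H(\mathbf x_k)]+c,$$
and (A.3) gives $\mathbb E[g(\mathbf x_k)]\le\bar g$ for $k\ge1$. Consequently
$$\mathbb E\Big[H(\mathbf x_1)+\sum_{k=1}^{n+1}\lambda(\mathbf x_k,\mathbf u_k,\mathbf v_k)\Big]\le C.$$
Choose a sample path on which the bracket is at most $C$, and put $\bar x:=\Pi_nx_1$ for this path. Then $H(\bar x)=H(x_1)\le C$, and $|\bar x|\le C$ by (A.4).

By (B.2), the input $\bar u:=h_\gamma(\bar x)$ satisfies
$$|\bar u|^2+\tfrac12\mathbb E[H(F(\bar x)+B\bar u+s\mathbf v)]\le C.$$
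The mean $F(\bar x)+B\bar u$ is therefore bounded uniformly in $\gamma$, so the corresponding Gaussian density has a uniform positive lower bound on $\mathbb B$. It follows that $\int_{\mathbb B}H\le C$. By Markov's inequality there is $C_1$, independent of $\gamma$, such that
$$\mathcal G:=\{x\in\mathbb B\mid H(x)\le C_1\}$$
has at least half the volume of $\mathbb B$.

**Part 3: Reaching $\mathcal G$.** We bound $H$ by the cost of hitting $\mathcal G$, as is customary in the vanishing discount method (Schäl, 1993).

By (7), $|h|^2\le U+b$, so $F+Bh$ is bounded on $\{|x|\le b\}$. Hence there is $p_0>0$, independent of $\gamma$, with
$$\mathbb P[f(x,h(x),\mathbf v)\in\mathcal G]\ge p_0\qquad\text{for }|x|\le b.$$
Let $\hat U:=U+(b/p_0)\mathbf 1_{\mathbb R^n\setminus\mathcal G}$. For $x\notin\mathcal G$, inequality (7) yields
$$\mathbb E[\hat U(f(x,h(x),\mathbf v))]-\hat U(x)\le-\ell(x,h(x)).$$
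Let $\boldsymbol\tau\le\infty$ be the first time at which the solution from $x$ under $h$ lies in $\mathcal G$. The last inequality gives $\mathbb E\sum_{k<\boldsymbol\tau}\boldsymbol\ell_k\le\hat U(x)$.

The Bellman equation implies $V_\gamma(x)\le\ell(x,h(x))+\gamma\,\mathbb E[V_\gamma(f(x,h(x),\mathbf v))]$. Iterating this up to time $\min(\boldsymbol\tau,K)$ gives
$$V_\gamma(x)\le\hat U(x)+(\inf V_\gamma+C_1)+\gamma^K\,\mathbb E[V_\gamma(\mathbf x_K)].$$
By (B.1), the last term tends to zero as $K\to\infty$. Thus $H\le U+b/p_0+C_1$, which proves (3).

**Part 4: Regularity.** The function $\mu\mapsto\mathbb E[H(\mu+s\mathbf v)]$ has gradient $s^{-1}\mathbb E[\mathbf vH(\mu+s\mathbf v)]$. Since $0\le H\le U+C$, this gradient is bounded on compact sets, uniformly in $\gamma$. This proves the claim for $\mathbb E[V_\gamma(f(\cdot,\cdot,\mathbf v))]$.

Minimizers in (B.2) satisfy $|u|^2\le H(x)+c$. On any ball, $H$ is therefore a minimum of functions with a common Lipschitz constant that does not depend on $\gamma$. □

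## Appendix C. Proof of Theorem 3

**Part 1: Setup.** Take a maximal chain of invariant subspaces from $\mathcal N$ to $\{0\}$. Since the test fails, there are consecutive members $N\supset N'$ for which the block $A:=\partial G/\partial z$ in (A.2) is either constant and not Schur, or nonconstant.

Write $A(\xi)=\sum_\nu A_\nu\xi^\nu$ with $r\times r$ coefficients. By maximality of the chain, the $A_\nu$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^r$. Taking annihilators, the same holds for their action on row vectors. We refer to this as irreducibility.

Let $\tilde{\mathbf v}=(\tilde{\mathbf v}_k)_k$ be an independent copy of the noise sequence. Call an input sequence *blind* if each $\mathbf u_k$ is a measurable function of $\tilde{\mathbf v}$ and $\Pi_n\mathbf v_0,\dots,\Pi_n\mathbf v_{k-1}$. For blind inputs, $(\mathbf u_k,\mathbf w_k)_k$ is a function of $\tilde{\mathbf v}$ and $(\mathbf v_k^w)_k$, and so is independent of $(\mathbf v^z_k)_k$.

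Parts 2–5 find $s_0$ such that (8) holds for all blind inputs whenever $s>s_0$.

**Part 2: A constant block.** Let $A$ be constant and not Schur. This is the only possibility if $F$ is affine.

Given $\tilde{\mathbf v}$ and $(\mathbf v_j^w)_j$, the vector $\mathbf z_k$ is Gaussian with covariance $s^2\sum_{j<k}A^j(A^j)^\top$. Since $\|A^j\|\ge1$, this matrix has trace at least $s^2k$, and so has an eigenvalue of at least $s^2k/r$. Therefore
$$\mathbb P[|\mathbf x_k|\le\Delta]\le\frac\Delta s\sqrt{\frac rk},$$
and we may take $s_0=0$. In Parts 3–5, $A$ is nonconstant.

**Part 3: A periodic sequence of leading coefficients.** The argument adapts the extremal-word technique behind the independence theorem for matrix algebras; see Belov et al. (1997).

Order the multi-indices totally, with lower degrees first. The row vectors annihilated by all $A_\nu$ form a proper invariant subspace, which is $\{0\}$ by irreducibility. For a nonzero row vector $\phi=\phi_0$ we can therefore define
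$$\nu_j:=\max\{\nu\mid\phi_jA_\nu\ne0\},\qquad\phi_{j+1}:=\phi_jA_{\nu_j},\qquad\pi(\phi):=(\nu_0,\nu_1,\dots).$$
If a word $(\nu_0',\dots,\nu'_{k-1})$ is lexicographically larger than $(\nu_0,\dots,\nu_{k-1})$, then $\phi A_{\nu'_0}\cdots A_{\nu'_{k-1}}=0$.

It follows that vectors with pairwise distinct sequences $\pi$ are linearly independent. Indeed, consider a linear relation among them with all coefficients nonzero. Choose $k$ so that their prefixes of length $k$ are distinct, and multiply the relation by the matrix product belonging to the largest prefix. Exactly one term survives, which is impossible.

Hence two of $\phi_0,\dots,\phi_r$ have the same sequence. Since $\pi(\phi_j)$ is the $j$th shift of $\pi(\phi_0)$, that sequence is periodic. Restarting from the earlier of the two vectors and normalizing, we may assume that $|\phi_0|=1$ and that $(\nu_j)$ has a period $l$.

Not all $\nu_j$ are zero. Otherwise $\phi_0A_0^jA_\nu=0$ for all $j$ and all $\nu\ne0$. The span of the vectors $\phi_0A_0^j$ would then be invariant, hence the whole space, and $A$ would be constant.

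Let $M:=A_{\nu_0}\cdots A_{\nu_{l-1}}$. Right multiplication by $M$ is injective on the row space of $M^r$, which contains $\phi_{jl}=\phi_0M^j\neq0$ for $j\ge r$. So $|\phi_{jl}|$ decays at most exponentially. Since the ratios $|\phi_{k+1}|/|\phi_k|$ are bounded above, the same holds at intermediate indices. We conclude that, for some $\rho>0$ and all $k\ge0$,
$$|\phi_k|\ge\rho^k,\qquad\sum_{j<k}|\nu_j|\ge\lfloor k/l\rfloor.\tag{C.1}$$

**Part 4: Large noise forces expansion.** Let $X$ be an $r\times r$ matrix and $\mu\in\mathbb R^n$. The polynomial $\phi_jA(\xi)$ has degree $|\nu_j|$. Hence the coefficient of $v^{\nu_j}$ in $\phi_jA(\mu+sv)X$ equals $s^{|\nu_j|}\phi_{j+1}X$, whatever $\mu$ is. By (1) and the equivalence of norms on polynomials of bounded degree,
$$\mathbb E|\phi_jA(\mu+s\mathbf v)X|^{-\beta}\le C_2\,s^{-\beta|\nu_j|}\,|\phi_{j+1}X|^{-\beta}.\tag{C.2}$$
Here $C_2$ depends only on $n$ and $D$, and $0^{-\beta}:=\infty$.

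Put $\mathbf X_k:=A(\mathbf x_k)\cdots A(\mathbf x_1)$ and $\mathbf X_0:=I$. Both $\mathbf X_{k-1}$ and $\mathbf x_k-s\mathbf v_{k-1}$ are determined by $\tilde{\mathbf v},\mathbf v_0,\dots,\mathbf v_{k-2}$. We may thus integrate out $\mathbf v_{k-1},\dots,\mathbf v_0$ in turn, using (C.2) with $j=0,\dots,k-1$. By (C.1), for $s\ge1$,
$$\mathbb E|\phi_0\mathbf X_k|^{-\beta}\le C_2^k\,s^{-\beta\lfloor k/l\rfloor}\rho^{-\beta k}.$$
Choose $s_0\ge1$ with $C_2(4D/\rho)^\beta s_0^{-\beta/l}\le1/2$. For $s>s_0$, Markov's inequality gives
$$\mathbb P\big[|\phi_0\mathbf X_k|\le(4D)^k\big]\le s^\beta2^{-k}.\tag{C.3}$$

**Part 5: Expansion forces escape.** We use that the degree of a polynomial limits how often it can fold, an elementary case of an idea familiar from Yomdin (1987).

Condition on $\tilde{\mathbf v}$, on $(\mathbf v^w_j)_{j\ge0}$ and on $(\mathbf v^z_j)_{j\ge1}$. This fixes all $\mathbf u_j$ and $\mathbf w_j$, while $\mathbf z_1$ is Gaussian with covariance $s^2I$. By (A.2), $\phi_0\mathbf z_{k+1}=\psi(\mathbf z_1)$ for a polynomial $\psi$ of degree at most $D^k$. Its gradient at $\mathbf z_1$ is $\phi_0\mathbf X_k$.

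On a line parallel to the $i$th axis, $\psi$ is constant or takes each value at most $D^k$ times. On every such line, therefore,
$$\int_{\{|\psi|\le2^k\}}|\partial_i\psi|\le2^{k+1}D^k.$$
The part of the line where $|\psi|\le2^k$ and $|\partial_i\psi|>(4D)^k/\sqrt r$ thus has length at most $2\sqrt r\,2^{-k}$. The coordinates of $\mathbf z_1$ are independent, with densities at most $1/2$. Summing over $i$ and adding (C.3), we obtain
$$\mathbb P\big[|\mathbf x_{k+1}|\le2^k\big]\le\mathbb P\big[|\phi_0\mathbf z_{k+1}|\le2^k\big]\le(s^\beta+r^{3/2})\,2^{-k}.$$
This proves (8) for blind inputs.

**Part 6: Proof of (i).** Let $s>s_0$ and let Assumption 1 hold. The optimal policy $h_\gamma\circ\Pi_n$ from Part 1 of Appendix B generates blind inputs, so it satisfies (8).

Next, let $\tilde{\mathbf x}$ be the solution from $x_0$ under $h$, driven by the standard Gaussian sequence $\Pi_n\mathbf v_k+(I-\Pi_n)\tilde{\mathbf v}_k$. Apply the blind inputs $\mathbf u_k:=h(\tilde{\mathbf x}_k)$ to (2), starting from $x_0$. By (A.1) and induction, $\Pi_n\mathbf x_k=\Pi_n\tilde{\mathbf x}_k$, so both solutions have the same stage costs.

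If (2) were detectable, summing (4) and using (B.1) would give
$$\sum_{k<K}\mathbb E[\alpha_W(|\mathbf x_k|)]\le W(x_0)+U(x_0)+K(b+d)\qquad\forall K.$$
But (8) implies $\mathbb E[\alpha_W(|\mathbf x_k|)]\to\infty$, a contradiction.

**Part 7: Proof of (ii).** Let $B^\dagger$ be a right inverse of $B$, and suppose that (2) is detectable at some $s\ge0$. Choose $s'>\max(s,s_0)$ and put $t:=\sqrt{s'^2-s^2}$.

In (4), replace $u$ by $u+tB^\dagger\tilde{\mathbf v}_0$ and average over $\tilde{\mathbf v}_0$. The result is (4) at intensity $s'$, with the same $W$ and with $d$ increased by $t^2\,\mathbb E|B^\dagger\tilde{\mathbf v}_0|^2$. Assumption 1 holds at $s'$ with $h=-B^\dagger F$. This contradicts (i). □
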